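\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\oP}{o_{\PP}}
\newcommand{\OP}{O_{\PP}}
\newcommand{\toP}{\overset{\PP}{\longrightarrow}}
\newcommand{\toL}{\overset{\mathcal L}{\longrightarrow}}
\newcommand{\eb}{\bm{\beta}}
\newcommand{\ebo}{\bm{\beta}^0}
\newcommand{\hb}{\widehat{\bm{\beta}}_n}
\newcommand{\hs}{\widehat{\bm{\beta}}^{*}_n}
\newcommand{\eX}{\mathbf{X}}
\newcommand{\ew}{\mathbf{w}}
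\newcommand{\eu}{\mathbf{u}}
\newcommand{\ev}{\mathbf{v}}
\newcommand{\ez}{\mathbf{z}_n}
\newcommand{\bn}{\mathbf{b}_n}
\newcommand{\eB}{\mathbf{B}}
\newcommand{\eS}{\bm{\Sigma}}
\newcommand{\et}{\bm{\theta}}
\newcommand{\hg}{\widehat{\mathbf{g}}}
\newcommand{\bg}{\overline{\mathbf{g}}}
\newcommand{\oo}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}_n}
\newcommand{\Rn}{\widehat{\mathcal R}_n}
\newcommand{\Rs}{\widehat{\mathcal R}^{*}_n}

\title{\bf A short proof, without Lagrange multipliers, of the oracle properties of the adaptive LASSO smoothed expectile empirical likelihood estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the adaptive LASSO smoothed empirical likelihood (EL) estimator of Ciuperca (2023) for an expectile linear model with responses missing at random. We give a short proof of its sparsity and asymptotic normality. The proof works with the EL weights and never introduces a Lagrange multiplier. One perturbation of the optimal weights gives a variational inequality, and three substitutions in this inequality give the convergence rate, the sparsity and the limit law. The argument covers every global minimizer, uses no derivative of the kernel and allows more tuning sequences. The original statement needs two corrections, one to the limiting covariance and one to the smoothing radius $h$. We prove sparsity when $nh^6=O(1)$ and centered asymptotic normality when $nh^4\to0$, and we show that each assertion has a counterexample for every other sequence $h\to0$.
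\end{abstract}

\noindent\textbf{Keywords}: empirical likelihood, expectile, adaptive LASSO, oracle properties, smoothing bias.

\section{Introduction}

The empirical likelihood (EL) of \citet{Owen90} measures a parameter value by the cost of reweighting the sample until an estimating equation holds at that value. \citet{Ciuperca23} applies it to the expectile regression of \citet{NP87}, with a kernel-smoothed estimating function and with responses that may be missing. To select variables, she adds the adaptive LASSO penalty of \citet{Zou06}. Her main result, Theorem~4.2, asserts the oracle properties: the estimator finds the zero coefficients with probability tending to 1, and its other components are asymptotically Gaussian.

Her proof, the only one known to us, follows the scheme of \citet{QL94}. It bounds and expands the Lagrange multiplier on a ball of radius of order $n^{-1/3}$. It then approximates the EL ratio on that ball by a quadratic form, which calls for second derivatives of the smoothed estimating function. Finally it linearizes a system of $2p$ equations in the parameter and the multiplier. The oracle theorems of \citet{TL10}, \citet{LT12} and \citet{CTW18} for penalized EL in growing dimension also rest on an analysis of the multiplier, as does the work of \citet{ZW20} on smoothed quantile regression. The Qin--Lawless scheme produces a local minimizer. Global consistency is a separate question, treated for unpenalized EL by \citet{LC23} with a covering argument and conditions at infinity.

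The present proof needs none of these steps. It has three ingredients.
\begin{enumerate}
\item Weights whose EL cost is $\oP(n^{1/2})$ obey the law of large numbers, by the Cauchy--Schwarz inequality. The estimator solves an expectile equation with such weights. Hence it is consistent, and no localization is required.
\item Multiplying the weights by a linear function of the estimating function restores the constraint exactly when the parameter moves. This gives a variational inequality for the estimator.
\item Three choices of direction in that inequality give the rate, the sparsity and the limit law.
\end{enumerate}
The only probabilistic results used are Chebyshev's inequality, the law of large numbers (LLN) and the central limit theorem (CLT) for i.i.d.\ vectors. No result on EL is invoked.

The theorem is not true exactly as printed in \citet{Ciuperca23}. Its covariance matrix must be corrected (Remark~\ref{rem:cov}). Moreover, it allows any smoothing radius with $h\to0$ and $n^{1/3}h\to\infty$, whereas smoothing creates a bias of order $h^2$. We prove each of the two assertions for all the sequences $h\to0$ for which it is true over the class of models and tuning sequences of that paper (Corollary~\ref{cor:main}). For all other sequences we give counterexamples (Theorem~\ref{thm:sharp}). Apart from this necessary restriction, our hypotheses are weaker than the original ones.

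Several of our devices are known. Working with the weights instead of the multiplier is the approach of \citet{DGN21} to stochastic optimization and of \citet{Namkoong26} to nonsmooth functions of a mean. Linear perturbations of the uniform weights go back to the Euclidean likelihood of \citet{Owen91}. \citet{Namkoong26} combines them with a conjugate inequality to approximate the EL ratio, and our proof of Theorem~\ref{thm:wilks} has the same pattern. The use of a first-order inequality is standard for the LASSO, see \citet{BvdG11}, and our sparsity step is that of \citet{Zou06}. Undersmoothing conditions appear in \citet{Whang06} for quantile EL, and \citet{AMO26} find a bias of order $h^2$ for a convolution-smoothed quantile--expectile loss. Our contribution is to apply the LLN and the linear perturbation to the \emph{optimal weights of the penalized problem}, which replaces the whole local analysis.

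Section~\ref{sec:model} gives the model and the assumptions. Section~\ref{sec:EL} treats the weights and the unpenalized estimator. Section~\ref{sec:select} contains the main theorem, and Section~\ref{sec:sharp} the counterexamples. All proofs are collected in Section~\ref{sec:proofs}.

\section{Notations, model and assumptions}\label{sec:model}

Vectors are columns, $\|\cdot\|$ is the Euclidean or the operator norm, $\mu_{\min}$ is the smallest eigenvalue and $\ind$ is an indicator. For an index set $\cA$, we write $\ev_{\cA}$ for a subvector and $\mathbf M_{\cA}$ for a principal submatrix. The letter $C$ stands for constants independent of $n$. Estimators are arbitrary measurable choices of global minimizers. They need only be defined on events whose probability tends to 1.

The model is
\[
Y_i=\eX_i^\top\ebo+\varepsilon_i,\qquad i=1,\dots,n,
\]
where $\ebo\in\R^p$ and, as in \citet{Ciuperca23}, $p$ is fixed. The variable $\delta_i$ is 1 if $Y_i$ is observed and 0 otherwise. For an expectile index $\tau\in(0,1)$, put
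\[
\varphi(x)\equiv|\tau-\ind_{x<0}|\,x,\qquad
\varphi'(x)\equiv|\tau-\ind_{x<0}|,\qquad
\kappa\equiv\min(\tau,1-\tau).
\]
We make the following assumptions, each implied by its counterpart in \citet{Ciuperca23} together with the standing conventions of that paper.
\begin{description}
\item[(A1)] $\E[\varepsilon^4]<\infty$, $\E[\varphi(\varepsilon)]=0$, and $\varepsilon$ has a density $f_\varepsilon$ which is bounded near 0.
\item[(A2)] The triples $(Y_i,\eX_i,\delta_i)$ are i.i.d., and $\PP[\delta=1\mid Y,\eX]=\PP[\delta=1\mid\eX]$.
\item[(A3)] $\eX$ is bounded and $\eS\equiv\E[\delta\eX\eX^\top]$ is positive definite.
\item[(A4)] $\varepsilon$ is independent of $\eX$.
\item[(A5)] $K$ is a bounded probability density supported in $[-1,1]$, with distribution function $G$. The radius $h=h_n>0$ tends to 0.
\end{description}
The original form of (A3) asks that $\Var[\delta\eX]$ be positive definite, which is stronger. By (A2) and (A4), $\varepsilon$ is independent of the pair $(\delta,\eX)$.

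The smoothed estimating function is
\[
\hg_i(\eb)\equiv\delta_i\,\varphi_h(Y_i-\eX_i^\top\eb)\,\eX_i,
\qquad
\varphi_h(x)\equiv\big(\tau+(1-2\tau)G(-x/h)\big)x .
\]
Since $\varphi_h(x)/x$ lies between $\tau$ and $1-\tau$, and $|t|K(t)\le\sup K$, we have
\begin{equation}\label{eq:phi}
|\varphi_h(x)-\varphi(x)|\le h\,\ind_{|x|\le h},
\qquad
|\varphi_h(x)-\varphi_h(y)|\le(1+\sup K)\,|x-y| .
\end{equation}
The results involve the positive constants $a\equiv\E[\varphi'(\varepsilon)]$ and $\sigma^2\equiv\E[\varphi(\varepsilon)^2]$, and the quantities
\[
\ez\equiv\frac1n\sum_{i=1}^n\hg_i(\ebo),\qquad
\bn\equiv\E[\ez]=\E[\varphi_h(\varepsilon)]\,\E[\delta\eX],\qquad
r_n\equiv n^{-1/2}+\|\bn\| .
\]
The vector $\bn$ is the smoothing bias. It vanishes if $\tau=1/2$ or $\E[\delta\eX]=\oo$. In general, (A1) and \eqref{eq:phi} give
\begin{equation}\label{eq:bias}
\|\bn\|\le Ch\,\PP[|\varepsilon|\le h]=O(h^2).
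\end{equation}
The differences $\hg_i(\ebo)-\delta_i\varphi(\varepsilon_i)\eX_i$ are i.i.d., with mean $\bn$ and norm at most $Ch$. Chebyshev's inequality for their average and the CLT for $\delta_i\varphi(\varepsilon_i)\eX_i$ therefore give
\begin{equation}\label{eq:clt}
n^{1/2}(\ez-\bn)\toL\mathcal N(\oo,\sigma^2\eS),
\qquad\text{hence}\qquad \ez=\OP(r_n).
\end{equation}

\section{Smoothed expectile EL through its weights}\label{sec:EL}

The smoothed expectile empirical log-likelihood ratio is
\[
\Rn(\eb)\equiv\inf\Big\{-2\sum_{i=1}^n\log(np_i)\;;\;p_i>0,\ \sum_{i=1}^np_i=1,\ \sum_{i=1}^np_i\hg_i(\eb)=\oo\Big\},
\]
with $\inf\emptyset=+\infty$. This is definition (6) of \citet{Ciuperca23}, before it is rewritten with a multiplier. For weights $\ew\in(0,\infty)^n$, with any sum, put
\[
D(\ew)\equiv2\sum_{i=1}^n(w_i-1-\log w_i),
\]
\[
\bg_{\ew}(\eb)\equiv\frac1n\sum_{i=1}^nw_i\hg_i(\eb),\qquad
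\eB_{\ew}(\eb)\equiv\frac1n\sum_{i=1}^nw_i\hg_i(\eb)\hg_i(\eb)^\top .
\]
We drop the subscript when $\ew=\one\equiv(1,\dots,1)^\top$. The first lemma is deterministic. The results of this section are proved in Subsection~\ref{sub:EL}.

\begin{lemma}\label{lem:weights}
(i) $\Rn(\eb)=\inf\{D(\ew);\ \bg_{\ew}(\eb)=\oo\}$, and the infimum is attained when it is finite.

\noindent(ii) Let $\ew$ and $\eb$ be such that $\eB_{\ew}(\eb)$ is invertible. Put $\et\equiv\eB_{\ew}(\eb)^{-1}\bg_{\ew}(\eb)$ and $x_i\equiv\et^\top\hg_i(\eb)$. If $\max_i|x_i|\le1/2$, then the weights $w_i(1-x_i)$ satisfy the constraint in (i), and
\begin{equation}\label{eq:tilt}
\Rn(\eb)\le D(\ew)+2\sum_{i=1}^n(1-w_i)x_i+2\sum_{i=1}^nx_i^2 .
\end{equation}
\end{lemma}

The second lemma says that weights of small cost behave like uniform weights, however they depend on the data.

\begin{lemma}\label{lem:lln}
Assume (A1)--(A5), and let $\ew=\ew_n$ be random weights with $D(\ew)=\oP(n^{1/2})$.

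\noindent(i) If $\bg_{\ew}(\eb_n)=\oo$ with probability tending to 1, then $\eb_n\toP\ebo$.

\noindent(ii) Let $\rho_n=\oP(1)$. Uniformly in $\eb,\eb'$ within distance $\rho_n$ of $\ebo$,
\begin{equation}\label{eq:lin}
\bg_{\ew}(\eb')-\bg_{\ew}(\eb)=-\big(a\eS+\oP(1)\big)(\eb'-\eb),
\qquad
\eB_{\ew}(\eb)=\sigma^2\eS+\oP(1).
\end{equation}
\end{lemma}

Let $\hb$ be a minimizer of $\Rn$ over $\R^p$. There are as many equations as parameters, so its study needs only the uniform weights.

\begin{theorem}\label{thm:pilot}
Assume (A1)--(A5). With probability tending to 1, $\bg$ has a zero, and the minimizers of $\Rn$ are exactly the zeros of $\bg$. Moreover,
\[
\hb-\ebo=(a\eS)^{-1}\ez+\oP(r_n)=\OP(r_n).
\]
\end{theorem}

\begin{theorem}\label{thm:wilks}
Assume (A1)--(A5).

\noindent(i) If $n^{1/4}r_n\to0$, then $\Rn(\ebo)=\OP(nr_n^2)$.

\noindent(ii) If $n^{1/2}\bn\to\oo$, then $\Rn(\ebo)\toL\chi^2(p)$.
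\end{theorem}

Part (ii) is the Wilks theorem of \citet[Theorem~3.3]{Ciuperca23}, with the bias taken into account. It is not used below.

\section{Oracle properties for the automatic selection of variables}\label{sec:select}

For a power $\gamma>0$ and a tuning parameter $\eta_n>0$, let
\[
\widehat\omega_{n,j}\equiv|\widehat\beta_{n,j}|^{-\gamma},\qquad
\cP(\eb)\equiv\sum_{j=1}^p\widehat\omega_{n,j}|\beta_j|,\qquad
\Rs(\eb)\equiv\Rn(\eb)+n\eta_n\cP(\eb).
\]
If $\widehat\beta_{n,j}=0$, we take $\widehat\omega_{n,j}=\infty$ and $\infty\cdot0=0$. The adaptive LASSO estimator $\hs$ is a minimizer of $\Rs$ over $\R^p$.

Such a minimizer exists whenever $\bg(\hb)=\oo$. Indeed, $D(\ew)+n\eta_n\cP(\eb)$ has compact sublevel sets in $(\ew,\eb)$, the constraint $\bg_{\ew}(\eb)=\oo$ is closed, and $(\one,\hb)$ is a feasible point with finite value.

The next lemma is the central step. The results of this section are proved in Subsection~\ref{sub:select}.

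\begin{lemma}\label{lem:vi}
Assume (A1)--(A5) and $\min\Rs=\oP(n^{1/2})$. Then $\hs\toP\ebo$. Moreover, there is $\zeta_n=\oP(1)$ such that, with probability tending to 1, simultaneously for all $\ev\in\R^p$,
\begin{equation}\label{eq:vi}
\frac{2a}{\sigma^2}\,\ev^\top\bg(\hs)\le
\eta_n\big(\cP(\hs+\ev)-\cP(\hs)\big)+\zeta_n\|\ev\|\,\|\bg(\hs)\| .
\end{equation}
\end{lemma}

Without its last term, \eqref{eq:vi} would be the first-order condition of an ordinary penalized regression. Put $\cA\equiv\{j;\ \beta^0_j\ne0\}$ and $\widehat{\cA}^*_n\equiv\{j;\ \widehat\beta^*_{n,j}\ne0\}$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A5), $\gamma>0$ and
\begin{equation}\label{eq:tuning}
n^{1/4}r_n\to0,\qquad n^{1/2}\eta_n\to0,\qquad r_n^{\gamma+1}/\eta_n\to0 .
\end{equation}
Then $\hs-\ebo=\OP(r_n)$, and:

\noindent(i) $\PP[\widehat{\cA}^*_n=\cA]\to1$.

\noindent(ii) $(\hs-\ebo)_{\cA}=(a\eS_{\cA})^{-1}(\ez)_{\cA}+\oP(r_n)$. In particular, if $n^{1/2}\bn\to\mathbf b\in\R^p$, then
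\[
n^{1/2}(\hs-\ebo)_{\cA}\toL
\mathcal N\Big((a\eS_{\cA})^{-1}\mathbf b_{\cA},\ \frac{\sigma^2}{a^2}(\eS_{\cA})^{-1}\Big).
\]
\end{theorem}

The tuning conditions of \citet[Theorem~4.2]{Ciuperca23} are the following.
\begin{description}
\item[(A6)] $\gamma\in(1,3]$, $n^{2/3}\eta_n\to0$ and $n^{(\gamma+1)/3}\eta_n\to\infty$.
\end{description}
Under them we obtain that theorem in its corrected form.

\begin{corollary}\label{cor:main}
Assume (A1)--(A6).

\noindent(i) Sparsity: if $nh^6=O(1)$, then $\PP[\widehat{\cA}^*_n=\cA]\to1$, and $\hs-\ebo=\OP(n^{-1/3})$.

\noindent(ii) Asymptotic normality: if $nh^4\to0$, then
\[
n^{1/2}(\hs-\ebo)_{\cA}\toL\mathcal N\big(\oo,\ \sigma^2a^{-2}(\eS_{\cA})^{-1}\big).
\]
If $\tau=1/2$ or $\E[\delta\eX]=\oo$, both conclusions hold for every sequence $h\to0$.
\end{corollary}

\begin{remark}
Neither the condition $n^{1/3}h\to\infty$ nor the derivative $K'$ is needed. When $nh^4=O(1)$, conditions \eqref{eq:tuning} reduce to $n^{1/2}\eta_n\to0$ and $n^{(\gamma+1)/2}\eta_n\to\infty$, for any $\gamma>0$. These are the conditions of \citet{Zou06} for least squares, and they are weaker than (A6).
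\end{remark}

\begin{remark}\label{rem:cov}
The covariance printed in \citet[Theorem~4.2]{Ciuperca23} is $\mathbf J_{\cA}^\top\mathbf V_{\cA}\mathbf J_{\cA}$, where $\mathbf J=\E[\partial\hg_i(\ebo)/\partial\eb]\to-a\eS$ and $\mathbf V=\sigma^2\Var[\delta\eX]$. The correct one is obtained by inverting the two outer factors and replacing $\Var[\delta\eX]$ by $\eS$. For example, let $p=1$, $\beta^0=1$, $\tau=1/2$, $\delta=1$, let $X=\pm1$ with equal probabilities and let $\varepsilon\sim\mathcal N(0,1)$. The limiting variance is then the least squares value 1, whereas the printed formula gives $1/16$.
\end{remark}

\section{Necessity of the conditions on the radius}\label{sec:sharp}

Fix $\tau\ne1/2$ and any kernel satisfying (A5). Consider the model with $p=2$, no missing response, $\eX$ uniform on $[0,1]^2$, and $\varepsilon$ independent of $\eX$ and distributed as a standard normal variable minus its $\tau$-expectile. It satisfies (A1)--(A4), also in their original form. The following result is proved in Subsection~\ref{sub:sharp}.

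\begin{theorem}\label{thm:sharp}
In this model, let $h\to0$ and $\gamma\in(1,3]$.

\noindent(i) If $nh^6$ is unbounded and $\ebo=(1,0)^\top$, there is a sequence $\eta_n$ satisfying (A6) for which $\liminf_n\PP[\widehat{\cA}^*_n=\cA]=0$.

\noindent(ii) If $nh^4\not\to0$ and $\ebo=(1,1)^\top$, then for every sequence $\eta_n$ satisfying (A6), $n^{1/2}(\hs-\ebo)$ does not converge to a centered Gaussian law.
\end{theorem}

Thus neither condition on $h$ in Corollary~\ref{cor:main} can be relaxed. For instance, the original statement admits $h=n^{-1/7}$, which falls under (i). It also admits the radius $h=n^{-1/4}$ used in the simulations of \citet{Ciuperca23}, which falls under (ii). For the latter radius, Theorem~\ref{thm:main} still gives sparsity, and in this model it gives a Gaussian limit with nonzero mean.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of results in Section~\ref{sec:EL}}\label{sub:EL}

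\begin{proof}[\bf Proof of Lemma~\ref{lem:weights}]
(i) If $w_i=np_i$ and $\sum_ip_i=1$, then $D(\ew)=-2\sum_i\log(np_i)$. Dividing arbitrary weights by their mean $\overline w$ preserves the constraint and lowers $D$ by $2n(\overline w-1-\log\overline w)\ge0$. So the two infima agree. A finite infimum is attained because the sublevel sets of $D$ are compact.

(ii) The weights $w_i'\equiv w_i(1-x_i)$ are positive, and $\bg_{\ew'}(\eb)=\bg_{\ew}(\eb)-\eB_{\ew}(\eb)\et=\oo$. Hence
\[
\Rn(\eb)\le D(\ew')=D(\ew)-2\sum_{i=1}^nw_ix_i-2\sum_{i=1}^n\log(1-x_i).
\]
Now use $-\log(1-x)\le x+x^2$ for $|x|\le1/2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:lln}]
Put $y_i\equiv\sqrt{w_i}-1$. Then $w_i-1=2y_i+y_i^2$ and $\log w_i\le2y_i$. Therefore $\|\mathbf y\|^2\le D(\ew)$, which is the classical comparison between the Hellinger and Kullback--Leibler divergences. It follows that
\[
\|\ew-\one\|\le2\|\mathbf y\|+\|\mathbf y\|^2=\oP(n^{1/2}).
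\]
Let $\xi_i$ be a fixed square-integrable function of $(\varepsilon_i,\eX_i,\delta_i)$. By the Cauchy--Schwarz inequality, $|\sum_i(w_i-1)\xi_i|\le\|\ew-\one\|(\sum_i\xi_i^2)^{1/2}=\oP(n)$. So the LLN gives
\begin{equation}\label{eq:wlln}
\frac1n\sum_{i=1}^nw_i\xi_i\toP\E[\xi_1].
\end{equation}
We apply this entrywise to vectors and matrices.

(i) The slopes of $\varphi$ are at least $\kappa$. With \eqref{eq:phi}, this gives $t\varphi_h(x-t)\le t\varphi(x)+h|t|-\kappa t^2$ for all real $x,t$. Take $x=\varepsilon_i$ and $t=\eX_i^\top\eu$, where $\eu\equiv\eb_n-\ebo$. Multiply by $w_i\delta_i/n$ and sum over $i$. Since $\E[\delta\varphi(\varepsilon)\eX]=\oo$ and $h\to0$, relation \eqref{eq:wlln} yields
\[
0=\eu^\top\bg_{\ew}(\eb_n)\le\oP(1)\|\eu\|-\kappa\big(\mu_{\min}(\eS)+\oP(1)\big)\|\eu\|^2 .
\]
The $\oP(1)$ terms do not involve $\eu$, so $\eu=\oP(1)$.

(ii) Put $d_n\equiv h+\rho_n\max_i\|\eX_i\|=\oP(1)$. Let $s_i$ be the difference quotient of $\varphi_h$ between $Y_i-\eX_i^\top\eb$ and $Y_i-\eX_i^\top\eb'$, with $s_i\equiv\varphi'(\varepsilon_i)$ if these points coincide. Then, exactly,
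\[
\bg_{\ew}(\eb')-\bg_{\ew}(\eb)=-\Big(\frac1n\sum_{i=1}^nw_i\delta_is_i\eX_i\eX_i^\top\Big)(\eb'-\eb).
\]
If $|\varepsilon_i|>d_n$, both points lie outside $[-h,h]$ and have the sign of $\varepsilon_i$. So \eqref{eq:phi} gives
\[
|s_i-\varphi'(\varepsilon_i)|\le C\,\ind_{|\varepsilon_i|\le d_n}.
\]
Also $|\varphi_h(Y_i-\eX_i^\top\eb)-\varphi(\varepsilon_i)|\le d_n$, because $\varphi$ is 1-Lipschitz. Hence
\[
\big|\varphi_h(Y_i-\eX_i^\top\eb)^2-\varphi(\varepsilon_i)^2\big|\le d_n(2|\varepsilon_i|+d_n).
\]
These two bounds do not involve $\eb$ or $\eb'$, and their $\ew$-weighted averages are $\oP(1)$ by \eqref{eq:wlln}. For the first one, replace $d_n$ by a fixed $d>0$ and use $\PP[|\varepsilon|\le d]\to0$ as $d\to0$. It remains to apply \eqref{eq:wlln} to $\delta\varphi'(\varepsilon)\eX\eX^\top$ and $\delta\varphi(\varepsilon)^2\eX\eX^\top$. They are square-integrable by (A1) and (A3), and their means are $a\eS$ and $\sigma^2\eS$.
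\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:pilot}]
Let $\Phi_h(x)\equiv\int_0^x\varphi_h(t)\,dt\ge\kappa x^2/2$. The function $\eb\mapsto\sum_i\delta_i\Phi_h(Y_i-\eX_i^\top\eb)$ has gradient $-n\bg(\eb)$. It tends to infinity with $\|\eb\|$ when $\sum_i\delta_i\eX_i\eX_i^\top$ is invertible, an event whose probability tends to 1. On this event it has a minimum, so $\bg$ has a zero. By Lemma~\ref{lem:weights}(i), $\Rn$ is nonnegative and vanishes exactly at the zeros of $\bg$. This proves the first assertion.

Lemma~\ref{lem:lln} with $\ew=\one$ gives $\hb\toP\ebo$, and then $\oo=\ez-(a\eS+\oP(1))(\hb-\ebo)$. We conclude by \eqref{eq:clt}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:wilks}]
(i) Use Lemma~\ref{lem:weights}(ii) with $\ew=\one$ and $\eb=\ebo$. By \eqref{eq:clt} and \eqref{eq:lin}, $\et=\eB(\ebo)^{-1}\ez=\OP(r_n)$. Therefore
\[
\max_i|x_i|\le C\|\et\|\Big(\sum_{i=1}^n\varepsilon_i^4\Big)^{1/4}=\OP(n^{1/4}r_n)=\oP(1).
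\]
Both $\sum_ix_i$ and $\sum_ix_i^2$ equal $Q_n\equiv n\,\ez^\top\eB(\ebo)^{-1}\ez$. So \eqref{eq:tilt} gives $\Rn(\ebo)\le2Q_n=\OP(nr_n^2)$ with probability tending to 1.

(ii) If $\bg_{\ew}(\ebo)=\oo$, then $\sum_iw_ix_i=0$. Summing the inequalities $\log(w_i(1+x_i))\le w_i(1+x_i)-1$ gives $2\sum_i\log(1+x_i)\le D(\ew)$. Since the weights $1-x_i$ are feasible,
\[
2\sum_{i=1}^n\log(1+x_i)\le\Rn(\ebo)\le-2\sum_{i=1}^n\big(x_i+\log(1-x_i)\big).
\]
Both bounds are $Q_n(1+\oP(1))$, and $Q_n\toL\chi^2(p)$ by \eqref{eq:clt} and \eqref{eq:lin}.
\end{proof}

\subsection{Proofs of results in Section~\ref{sec:select}}\label{sub:select}

\begin{proof}[\bf Proof of Lemma~\ref{lem:vi}]
Let $\ew$ attain the infimum of Lemma~\ref{lem:weights}(i) at $\hs$. Then
\[
\bg_{\ew}(\hs)=\oo,\qquad D(\ew)=\Rn(\hs)\le\min\Rs=\oP(n^{1/2}).
\]
So $\hs\toP\ebo$ by Lemma~\ref{lem:lln}(i). Apply \eqref{eq:lin} with $\rho_n=\|\hs-\ebo\|+1/n$. There are $\zeta_n=\oP(1)$ and events of probability tending to 1 on which, for all $\eb$ within distance $1/n$ of $\hs$, the vector $\et(\eb)\equiv\eB_{\ew}(\eb)^{-1}\bg_{\ew}(\eb)$ is defined and
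\begin{equation}\label{eq:theta}
\Big\|\et(\eb)+\frac{a}{\sigma^2}(\eb-\hs)\Big\|\le\frac{\zeta_n}{2}\,\|\eb-\hs\| .
\end{equation}

The rest of the proof is deterministic. Fix $n$, a sample in this event, and $\ev$ with $\cP(\hs+\ev)<\infty$, since \eqref{eq:vi} is trivial for other $\ev$. Put $\eb_t\equiv\hs+t\ev$ and let $t\downarrow0$. By \eqref{eq:theta}, $\et(\eb_t)=O(t)$. Each $\hg_i$ is Lipschitz, so the numbers $x_i$ of Lemma~\ref{lem:weights}(ii) at $(\ew,\eb_t)$ satisfy
\[
x_i=\et(\eb_t)^\top\hg_i(\hs)+O(t^2)=O(t).
\]
Since $\sum_i(1-w_i)\hg_i(\hs)=n\bg(\hs)$, inequality \eqref{eq:tilt} becomes
\[
\Rn(\eb_t)\le\Rn(\hs)+2n\,\et(\eb_t)^\top\bg(\hs)+O(t^2).
\]
By the minimality of $\hs$ and the convexity of $\cP$,
\[
0\le\frac{\Rs(\eb_t)-\Rs(\hs)}{nt}
\le\frac2t\,\et(\eb_t)^\top\bg(\hs)+\eta_n\big(\cP(\hs+\ev)-\cP(\hs)\big)+O(t).
\]
Inserting \eqref{eq:theta} and letting $t\downarrow0$ gives \eqref{eq:vi}.
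\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:pilot}, $\widehat\omega_{n,j}=\OP(1)$ for $j\in\cA$, and $1/\widehat\omega_{n,j}=\OP(r_n^\gamma)$ for $j\notin\cA$. So \eqref{eq:tuning} gives
\begin{equation}\label{eq:omega}
\eta_n\widehat\omega_{n,j}=\oP(r_n)\quad(j\in\cA),
\qquad
\eta_n\widehat\omega_{n,j}/r_n\toP\infty\quad(j\notin\cA).
\end{equation}
By Theorem~\ref{thm:wilks}(i), $\Rs(\ebo)=\OP(nr_n^2+n\eta_n)=\oP(n^{1/2})$, and Lemma~\ref{lem:vi} applies. Put $\eu\equiv\hs-\ebo=\oP(1)$. Relation \eqref{eq:lin} with $\ew=\one$ gives
\begin{equation}\label{eq:score}
\bg(\hs)=\ez-\big(a\eS+\oP(1)\big)\eu .
\end{equation}
We now make three choices of $\ev$ in \eqref{eq:vi}. Let $\mathbf e_j$ be the $j$th coordinate vector.

\smallskip\noindent\underline{Convergence rate.} Take $\ev=-\eu$. We have $\cP(\ebo)-\cP(\hs)\le\sum_{j\in\cA}\widehat\omega_{n,j}|u_j|$. Using \eqref{eq:omega}, \eqref{eq:score} and $\ez=\OP(r_n)$, we get
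\[
\big(2a^2\sigma^{-2}\mu_{\min}(\eS)+\oP(1)\big)\|\eu\|^2\le\OP(r_n)\|\eu\| .
\]
Hence $\eu=\OP(r_n)$, and $\bg(\hs)=\OP(r_n)$ by \eqref{eq:score}.

\smallskip\noindent\underline{(i) Sparsity.} Let $j\notin\cA$. If $\widehat\omega_{n,j}=\infty$, then $\widehat\beta^*_{n,j}=0$, because $\cP(\hs)$ is finite. Otherwise take $\ev=-\widehat\beta^*_{n,j}\mathbf e_j$, which gives
\[
\eta_n\widehat\omega_{n,j}|\widehat\beta^*_{n,j}|
\le(2a\sigma^{-2}+\zeta_n)\,\|\bg(\hs)\|\,|\widehat\beta^*_{n,j}|
=\OP(r_n)\,|\widehat\beta^*_{n,j}| .
\]
By \eqref{eq:omega}, this forces $\widehat\beta^*_{n,j}=0$ with probability tending to 1. For $j\in\cA$, consistency gives $\PP[\widehat\beta^*_{n,j}\ne0]\to1$.

\smallskip\noindent\underline{(ii) Asymptotic normality.} Take $\ev=\pm\mathbf e_j$ with $j\in\cA$. Then
\[
2a\sigma^{-2}\,|\mathbf e_j^\top\bg(\hs)|\le\eta_n\widehat\omega_{n,j}+\zeta_n\|\bg(\hs)\|=\oP(r_n).
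\]
By (i), $\eu$ vanishes outside $\cA$ with probability tending to 1. The rows of \eqref{eq:score} indexed by $\cA$ therefore read $a\eS_{\cA}\eu_{\cA}=(\ez)_{\cA}+\oP(r_n)$, which is the stated expansion. If $n^{1/2}\bn\to\mathbf b$, then $r_n=O(n^{-1/2})$, and the limit law follows from \eqref{eq:clt}.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:main}]
If $nh^6=O(1)$ or $\bn=\oo$, then $r_n=O(n^{-1/3})$ by \eqref{eq:bias}, and (A6) implies \eqref{eq:tuning}. If $nh^4\to0$ or $\bn=\oo$, then in addition $n^{1/2}\bn\to\oo$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of the result in Section~\ref{sec:sharp}}\label{sub:sharp}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sharp}]
\underline{Step I: the bias.} Since $\E[\varphi(\varepsilon)]=0$ and $f_\varepsilon$ is continuous and positive,
\[
\frac{\E[\varphi_h(\varepsilon)]}{(1-2\tau)h^2}
=\int_{-1}^1x\big(G(-x)-\ind_{x<0}\big)f_\varepsilon(hx)\,dx
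\longrightarrow\frac{f_\varepsilon(0)}2\int_{-1}^1x^2K(x)\,dx>0 .
\]
The matrix $\eS$ has diagonal entries $1/3$ and off-diagonal entries $1/4$, so $\eS^{-1}\E[\eX]=(6/7,6/7)^\top$. Thus, for a constant $c_0\ne0$,
\begin{equation}\label{eq:exbias}
(a\eS)^{-1}\bn=\big(c_0+o(1)\big)h^2\,(1,1)^\top .
\end{equation}

\noindent\underline{Step II: a weak penalty does not remove the bias.} Suppose that
\begin{equation}\label{eq:weak}
\eta_n\cP(\hb)=\oP(n^{-1/2}),\qquad\eta_n\max_j\widehat\omega_{n,j}=\oP(r_n).
\end{equation}
Then $\Rs(\hb)=n\eta_n\cP(\hb)=\oP(n^{1/2})$, and Lemma~\ref{lem:vi} applies. Take $\ev=\hb-\hs$. Since $\bg(\hb)=\oo$, relation \eqref{eq:lin} gives $\bg(\hs)=(a\eS+\oP(1))\ev$. So \eqref{eq:vi} yields $\|\ev\|^2\le\oP(r_n)\|\ev\|$. With Theorem~\ref{thm:pilot}, we obtain
\begin{equation}\label{eq:same}
\hs-\ebo=(a\eS)^{-1}\ez+\oP(r_n).
\end{equation}
The same argument applies along a subsequence.

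\smallskip\noindent\underline{Step III: proof of (i).} Choose a subsequence along which $nh^6\to\infty$. Along it, by \eqref{eq:exbias}, $r_n$ has exact order $h^2$ and $L_n\equiv n^{1/3}r_n\to\infty$. Put $\ell_n\equiv\min(L_n,\log n)$ on the subsequence and $\ell_n\equiv\log n$ elsewhere. Then $\eta_n\equiv\ell_nn^{-(\gamma+1)/3}$ satisfies (A6).

We work along the subsequence. Theorem~\ref{thm:pilot}, \eqref{eq:clt} and \eqref{eq:exbias} give $\widehat\beta_{n,1}\toP1$ and $\widehat\beta_{n,2}/h^2\toP c_0$. Consequently,
\begin{align*}
\eta_n\cP(\hb)&=\OP(\eta_nr_n^{1-\gamma})=\OP(n^{-2/3}\log n),\\
\eta_n\max_j\widehat\omega_{n,j}/r_n&=\OP(\eta_nr_n^{-\gamma-1})=\OP(\ell_nL_n^{-\gamma-1})=\oP(1).
\end{align*}
So \eqref{eq:weak} holds, and \eqref{eq:same} gives $\widehat\beta^*_{n,2}/h^2\toP c_0\ne0$. Since $\beta_2^0=0$, the probability $\PP[\widehat{\cA}^*_n=\cA]$ tends to 0 along the subsequence.

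\smallskip\noindent\underline{Step IV: proof of (ii).} Here $\cP(\hb)$ and both $\widehat\omega_{n,j}$ are $\OP(1)$, so (A6) implies \eqref{eq:weak}. Choose a subsequence along which $n^{1/2}h^2\to\ell\in(0,\infty]$, and combine \eqref{eq:clt}, \eqref{eq:exbias} and \eqref{eq:same}. If $\ell$ is finite, then $n^{1/2}(\hs-\ebo)$ converges along the subsequence to a Gaussian law with mean $c_0\ell\,(1,1)^\top\ne\oo$. If $\ell=\infty$, its norm tends to infinity in probability. In both cases there is no centered Gaussian limit.
\end{proof}

\end{document}
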